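# Exact sampling from anti-monotone systems: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander proved that anti-monotone coupling-from-the-past terminates almost surely and returns an exact sample, for every finite anti-monotone system in which the smallest or the largest configuration has positive probability. We give a simpler proof of their theorem. Anti-monotonicity is used only to show that every path of the Gibbs sampler lies between the two processes of the algorithm. This inequality gives termination when applied to a path that stands still, and exactness when applied to a stationary path.

**Keywords:** coupling-from-the-past, anti-monotonicity, Gibbs sampler, bounding chain.

## 1. Introduction

The coupling-from-the-past method of Propp and Wilson (1996) turns a Markov chain with stationary distribution $\pi$ into an algorithm whose output has distribution exactly $\pi$. If the updates preserve a partial order with a least and a greatest element, only two trajectories have to be computed. For repulsive systems, such as the hard-core model, the Gibbs sampler does not preserve the order. Building on an idea of Kendall (1998), Häggström and Nelander (1998) dealt with this by letting each of two processes read its boundary condition from the other. Their main result (Theorem 2.2 in their paper) says that the resulting algorithm is correct for any finite anti-monotone system which gives positive probability to one of the two extreme configurations.

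The original proof starts from a comparison lemma for four configurations. This is used to show that runs with different starting times are nested, and that they enclose the Gibbs sampler. Termination comes from a separate use of anti-monotonicity: a lower bound on conditional probabilities, uniform over all boundary conditions, shows that the two processes can meet from any pair of states. Exactness follows from an estimate in total variation.

Later work has placed the algorithm in more general settings. Møller (1999) treats unbounded state spaces, and Kendall and Møller (2000) build a general theory on the enclosing and nesting properties, known as sandwiching and funnelling. Sandwiching is also the defining property of the bounding chains of Huber (1998, 2004) and Häggström and Nelander (1999). Once termination is known, sandwiching gives exactness by the oracle argument in Section 1.3 of Wilson (2000); see also Huber (2017). The shortest earlier route to the theorem that we know of combines this with the termination argument of Häggström and Nelander.

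The point of this note is that sandwiching gives termination too. A Gibbs path which stands still at an extreme configuration traps one of the two processes there. The other process reads from the trapped one, and is therefore overwritten with the same configuration. Thus a single inequality between three configurations proves the whole theorem. We need no nesting, no bound that is uniform over boundary conditions, no analysis of the algorithm from arbitrary states, and no ergodicity of the Gibbs sampler. The inequality and its use for exactness are standard; what we add is its use for termination.

The rest of this section fixes the setting. Section 2 contains the algorithm, the theorem and the complete proof, and Section 3 contains some remarks.

Let $V$ be a set of $n\geq 1$ locations and let $S\subset\mathbb R$ be a finite set of values. Configurations are ordered coordinatewise, the order being denoted by $\preceq$. The least and greatest elements of $S^V$ are $\hat0$ and $\hat1$. We write $\xi_{-v}$ for the restriction of $\xi\in S^V$ to $V\setminus\{v\}$. Given a probability measure $\pi$ on $S^V$, call a boundary condition $\eta\in S^{V\setminus\{v\}}$ *possible* if $\pi(X_{-v}=\eta)>0$, and in that case put

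$$
q_v(s\mid\eta)=\pi\big(X(v)\ge s \mid X_{-v}=\eta\big).
$$

**Definition 1.1.** *The measure $\pi$ is **anti-monotone** if, for all $v\in V$ and $s\in S$, we have $q_v(s\mid\eta)\ge q_v(s\mid\eta')$ whenever $\eta\preceq\eta'$ are possible boundary conditions.*

**Example 1.1: The hard-core model.** Let $V$ be the vertex set of a graph, let $S=\{0,1\}$, and let $a>0$. Configurations with two adjacent 1's get weight zero, and any other configuration with $k$ 1's gets weight $a^k$. Then $q_v(1\mid\eta)$ is $a/(1+a)$ if $\eta$ has no 1 adjacent to $v$, and is zero otherwise. The model is anti-monotone, and $\pi(\hat0)>0$.

## 2. The algorithm

### 2.1. The Gibbs sampler

Let $\pi$ be anti-monotone. The algorithm may meet impossible boundary conditions, so its specification includes a conditional distribution for each of these. As in Häggström and Nelander (1998), they are to be chosen so that $q_v(s\mid\eta)$ remains decreasing in $\eta$. Our proof covers every such choice. Theirs is

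$$
q_v(s\mid\eta)=\min\{q_v(s\mid\eta'):\ \eta'\preceq\eta,\ \eta' \text{ possible}\},
$$

where we take an empty minimum to be 1.

The *inputs* are independent random variables $U_t,W_t$ for $t=-1,-2,\ldots$, with $U_t$ uniform on $[0,1]$ and $W_t$ uniform on $V$. For $\xi\in S^V$, set

$$
g_t(\xi)=\max\{s\in S:\ q_{W_t}(s\mid\xi_{-W_t})\ge U_t\}.
$$

Raising $\xi$ can only shrink the set on the right, so

$$
\xi\preceq\xi'\quad\Longrightarrow\quad g_t(\xi)\ge g_t(\xi'). \tag{1}
$$

A *Gibbs path* from time $-N$ is a sequence $X_{-N},\ldots,X_0$ of configurations in which $X_{t+1}$ is obtained from $X_t$ by writing the value $g_t(X_t)$ at $W_t$.

Given $W_t=v$, the event $g_t(\xi)\ge s$ has probability $q_v(s\mid\xi_{-v})$. A step therefore redraws one coordinate from its conditional distribution given the others, and this preserves $\pi$. In particular, if $X_{-N}$ has distribution $\pi$ and is independent of the inputs, then $X_0$ has distribution $\pi$.

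### 2.2. Anti-monotone coupling-from-the-past

For $T\geq1$, *run $T$* consists of a lower process $L$ and an upper process $H$, started from $L_{-T}=\hat0$ and $H_{-T}=\hat1$. At each time $t=-T,\ldots,-1$, only location $W_t$ is updated, according to

$$
L_{t+1}(W_t)=g_t(H_t),\qquad H_{t+1}(W_t)=g_t(L_t). \tag{2}
$$

All runs use the same inputs. The algorithm tries the runs $T=1,2,4,\ldots$, stops at the first one with $L_0=H_0$, and returns this configuration. Each run is a function of the inputs, and so is defined whether or not the algorithm reaches it.

**Theorem 2.1** (Häggström and Nelander, 1998). *Let $V$ and $S$ be finite, and let $\pi$ be an anti-monotone probability measure on $S^V$ with $\pi(\hat0)>0$ or $\pi(\hat1)>0$. Then the algorithm terminates almost surely, and its output has distribution $\pi$.*

Anti-monotonicity enters the proof only through the following sandwich inequality.

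**Lemma 2.2.** *If $X$ is a Gibbs path from time $-N$ and $T\le N$, then run $T$ satisfies*

$$
L_t\preceq X_t\preceq H_t\qquad\text{for } -T\le t\le0 .
$$

**Proof.** This holds at time $-T$. If it holds at time $t$, then (1) gives $g_t(H_t)\le g_t(X_t)\le g_t(L_t)$. These are the three values written at $W_t$, and nothing else changes. ∎

**Proof of Theorem 2.1.** *Termination.* Pick $\omega\in\{\hat0,\hat1\}$ with $\pi(\omega)>0$. For a power of two $T\ge2n$, call run $T$ *lucky* if the Gibbs path started from $\omega$ at time $-T$ updates every location in its first $n$ steps, and stays at $\omega$ throughout these steps.

A step from $\omega$ selects a given location and keeps its value with probability at least $\pi(\omega)/n$. Hence each of these runs is lucky with probability at least $p=(\pi(\omega)/n)^n>0$. The events are independent, since they depend on the inputs in the disjoint time intervals $[-T,-T/2)$. So almost surely some run is lucky.

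Consider the first $n$ steps of a lucky run. Since $\omega$ is extreme, Lemma 2.2 forces one of the two processes to stay at $\omega$: it gives $L_t\preceq\hat0$ if $\omega=\hat0$, and $H_t\succeq\hat1$ if $\omega=\hat1$. By (2), the other process receives the values $g_t(\omega)=\omega(W_t)$. Every location is updated, so both processes equal $\omega$ at time $-T+n$. Equal processes remain equal under (2). Thus $L_0=H_0$, and the algorithm stops no later than this run.

*Exactness.* Let $\tau$ be the value of $T$ at which the algorithm stops, and let $Y$ be its output. Fix $N$, and start a Gibbs path at time $-N$ with distribution $\pi$, independently of the inputs. If $\tau\le N$, then Lemma 2.2 gives $Y\preceq X_0\preceq Y$. Hence, for every $\xi\in S^V$,

$$
P(Y=\xi,\ \tau\le N)\le P(X_0=\xi)=\pi(\xi).
$$

Letting $N\to\infty$ gives $P(Y=\xi)\le\pi(\xi)$. Both sides sum to 1 over $\xi$, so they are equal. ∎

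## 3. Concluding remarks

### 3.1. Relation to earlier proofs

The exactness half above is the usual comparison with a stationary chain, used by Häggström and Nelander (1998) and, in oracle form, by Wilson (2000). The one-sided inequality also appears in Lemma 3.2 of Huber (2017).

The termination half, like that of Häggström and Nelander, waits for a sweep which writes an extreme value everywhere. They show that such a sweep resets every pair of states, which requires their uniform bound. We place the sweep at the beginning of a run, where the state is known. Its probability is then computed at the single configuration $\omega$, and its effect is read off from Lemma 2.2. This also treats $\hat0$ and $\hat1$ together, without appeal to a symmetry of the rule for impossible boundary conditions.

A related idea occurs in Kendall and Møller (2000), where a dominating process visits the minimal state and squeezes both bounds at once. Here there is no dominating process. The Gibbs path squeezes one bound, and the exchange in (2) takes care of the other.

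The original argument yields one fact which is not part of the theorem: the probability that run $T$ fails decays geometrically in $T$. To recover this, add their uniform bound, in the following form. By (1), if $g_t(\omega)=\omega(W_t)$ for an extreme $\omega$, then $g_t$ is constant. A sweep of $n$ such steps therefore makes the two processes meet wherever it occurs in a run. Consequently, under the assumptions of Theorem 2.1, run $T$ fails with probability at most $(1-p)^{\lfloor T/n\rfloor}$.

### 3.2. The hypothesis on the extreme configurations

The assumption that $\pi(\hat0)>0$ or $\pi(\hat1)>0$ cannot be replaced by irreducibility of the Gibbs sampler. Let $\pi$ be uniform on the six non-constant elements of $\{0,1\}^3$, which are connected by single-site changes. The conditional probability of a 1 at any location is $1$, $\tfrac12$ or $0$, according as the other two locations hold zero, one or two 1's. So $\pi$ is anti-monotone. However, almost surely $g_t(\hat0)=1$ and $g_t(\hat1)=0$ for all $t$. In every run, $L$ stays at $\hat0$ and $H$ stays at $\hat1$, and the algorithm never stops.
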